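\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{#1}}}
\begin{document}

\title{On the Equilibria of Large Discounted Nuels:\\
a Folk Theorem in the Number of Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the simultaneous \emph{static Nuel}, in which each of $N$ players may fire at one opponent per round, as a discounted stochastic game. The stage payoff of a living player is a nonincreasing function of the number of survivors, subject to a mild regularity condition. This covers survival payoffs, a shared prize and winner-take-all. Players may differ in their payoffs, their hit probabilities (in $[\ve,1-\ve]$) and their discount factors (in $[\ve,1)$). We prove a Folk Theorem in which \emph{numbers take the place of patience}. There is an $N_0$, depending only on $\ve$ and the regularity constant, such that any pure plan of fire is followed in a subgame perfect equilibrium while at least $N_0$ players live, provided it always leaves each of them a continuation payoff which exceeds his one-round gain from a kill by an exponentially small margin. In particular, any order of elimination, down to any $k\geq N_0$ survivors, occurs in some equilibrium with probability at least $1-e^{-ck}$. Moreover, for $N\geq N_0$, perpetual peace is an equilibrium outcome even if sole survival is worth $e^{\ve N^2/5}$ times as much as coexistence, and the order $N^2$ of the exponent is best possible. No public randomization is used.
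\end{abstract}

\section{Introduction\label{sec1}}

The subject of this paper is the \emph{static Nuel} with simultaneous fire. In every round each living player $P_n$ either abstains or fires at an opponent of his choice, whom he kills with probability $p_n$. Every player wants to stay alive, and he may also want as few others as possible to do so. We consider two traditional questions about such games: \emph{who survives}, and \emph{can the players refrain from shooting?}

Our starting point is the paper of Kehagias \cite{Keh} on the two-player game in which only survival is rewarded. He constructs cooperative equilibria and proposes three further problems: to treat killing and terminal payoffs, to prove a Folk Theorem, and to pass to $N$ players. Most other work concerns the \emph{truel} ($N=3$). The observation that the best shot need not be the likeliest survivor goes back to \cite{Shubik}, cooperation is considered in \cite{Knuth,BBK}, and equilibria are computed in \cite{Kil1,Kil2}. Much less is known for general $N$. An early study is \cite{Zee}. For the sequential winner-take-all Nuel without abstention, \cite{MK} proves that a stationary equilibrium exists and raises the question of nonstationary ones. The simulations of \cite{AT}, in which players move in random order and aim at their strongest opponent, show a ``survival of the weakest'' which becomes more pronounced as $N$ grows.\footnote{Silent and noisy duels, in which a player chooses the moment of his shot, form a separate subject and are not considered here.}

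The general Folk Theorems for stochastic games do not apply to the Nuel. Those of \cite{Dutta,FY,HSTV} require long-run possibilities to be independent of the initial state, and that of \cite{PW} requires state changes to become rare; without such assumptions the equilibrium payoff sets need not even converge \cite{RZ}. In the Nuel death is quick and irreversible. The natural threat, ``everybody fires at the deviator'', is severe, but it is not clear that it is \emph{credible}. Carrying it out leads to a smaller Nuel, where another credible threat is needed, and so on down to the duel, where no third party is left to punish anyone. One might therefore expect all discipline to unravel from the end.

We show that it does not. Assume that hit probabilities lie in $[\ve,1-\ve]$, discount factors lie in $[\ve,1)$, and stage payoffs satisfy condition (\ref{eq:u}) below. The players may otherwise be arbitrarily different. Then there is an $N_0$, independent of $N$ and of the particular players, such that the following hold for $N\geq N_0$.
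\begin{enumerate}
\item \emph{Folk Theorem} (Theorem \ref{thm:folk}). Every pure plan which satisfies an explicit individual rationality condition at all times is followed in a subgame perfect equilibrium, for as long as at least $N_0$ players are alive.
\item \emph{Marksmanship does not determine who survives} (Theorem \ref{thm:order}). Any $k\geq N_0$ players, the weakest as well as the strongest, are the last $k$ survivors with probability at least $1-e^{-ck}$ in some equilibrium, and the others die in any prescribed order.
\item \emph{Peace} (Theorem \ref{thm:peace}). If everybody values general coexistence at $e^{-\ve N^2/5}$ or more, on a scale where sole survival is worth one, then never shooting is an equilibrium outcome. If somebody values it below $\ve^{N^2}$, it is not.
\end{enumerate}

The proof has two parts. First, among many \emph{nearly identical} players, we find equilibria which differ only in how much fire is wasted by lack of coordination. This small difference is enough to make collective punishment credible. Second, we show that a majority which can discipline itself can also discipline an \emph{arbitrary} minority. Hence the sets of player types for which our construction works are closed under finite unions, and compactness finishes the proof. The use of multiple equilibria to stop unraveling is due to Beno\^{\i}t and Krishna \cite{BK}, player-specific punishments and rewards come from \cite{Abreu,FM}, and the persistence of regular mixed equilibria from \cite{Har}.

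Section \ref{sec2} defines the game. Section \ref{sec3} introduces some firing patterns and estimates their payoffs. Section \ref{sec4} constructs the equilibria and proves the theorems. Section \ref{sec5} comments on the hypotheses, and Section \ref{sec6} lists open questions.

\section{The Game\label{sec2}}

The players are $P_1,\dots,P_N$. The \emph{state} $S(t)$ is the set of players alive after round $t$, with $S(0)=\{1,\dots,N\}$. In each round the living players simultaneously choose \emph{actions}: to abstain, or to fire at one living opponent. A shot of $P_n$ hits with probability $p_n$, independently of everything else, and all players who are hit die at the end of the round. Past actions and states are observed by everybody. A \emph{strategy} assigns a mixed action to every finite history.

When $k$ players are alive, $P_n$ receives the stage payoff $u_n(k)$ if he is one of them, and zero otherwise. His normalized expected payoff under a strategy profile $\sigma$ is
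\[
v_n(\sigma)=(1-\gamma_n)\,\E_\sigma\sum_{t=0}^{\infty}\gamma_n^t\,\one\{n\in S(t)\}\,u_n(|S(t)|).
\]
We call $(p_n,\gamma_n,u_n)$ the \emph{type} of $P_n$. Throughout, $\ve\in(0,\frac12)$ and an integer $L\geq2$ are fixed, and the type $(p,\gamma,u)$ of every player satisfies $p\in[\ve,1-\ve]$, $\gamma\in[\ve,1)$ and
\begin{equation}
1=u(1)\geq u(2)\geq\dots\geq0,\qquad u(k-1)\leq\Big(1+\frac Lk\Big)u(k)\quad\text{for }k>L.\label{eq:u}
\end{equation}
The last condition says that one death among many changes the stage payoff only slightly. The following examples all satisfy (\ref{eq:u}) with $L=2$.
\begin{enumerate}
\item \emph{Survival}: $u\equiv1$. For $N=2$ this is the game of \cite{Keh}.
\item \emph{Bonus for victory}: $u(k)=\alpha\in(0,1)$ for $k\geq2$.
\item \emph{Winner-take-all}: $u(k)=0$ for $k\geq2$.
\item \emph{Shared prize}: $u(k)=1/k$.
\end{enumerate}
Let $\Theta$ be the set of all such triples, with $\gamma=1$ also allowed. It is compact in the product topology. Triples with $\gamma=1$ serve only as limit points and are never the types of actual players.

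A \emph{group} is a finite set $S$ of players, each with a type, and $\Gamma(S)$ is the game which starts from $S$. Unless otherwise stated, $k=|S|$. Put $f_n(k)=(1-\gamma_n)u_n(k)$. The payoff at time zero cannot be influenced, so we separate it and write
\[
v_n=f_n(k)+\gamma_nw_n .
\]
We call $w_n\in[0,1]$ the \emph{prospect} of $P_n$. It is his expected normalized payoff from the next state onward. Since $u_n$ is nonincreasing, if $P_n$ survives the first round with probability $s$, then
\begin{equation}
s\,f_n(k)\leq w_n\leq s.\label{eq:w}
\end{equation}

We abbreviate Nash equilibrium by NE and subgame perfect equilibrium by SPE. We use three standard facts. A stochastic game with finitely many players, states and actions, and with individual discount factors below one, has a stationary profile which is a NE from every initial state \cite{Fink}; thus every $\Gamma(S)$ has an SPE. A profile is an SPE if no deviation in a single round is profitable after any history. Finally, a sum of $m$ independent variables with values in $[0,1]$ exceeds its mean by $\delta m$ or more with probability at most $e^{-2\delta^2m}$, and likewise for falling short of it (Hoeffding's inequality).

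Constants, and the meaning of ``large'', depend only on $\ve$, $L$ and any objects which have explicitly been fixed.

\section{Some Basic Firing Patterns and Their Payoffs\label{sec3}}

\subsection{What a Single Player Can Do}

We begin with a lower bound which holds in all equilibria.

\begin{proposition}\label{pr:sec}\normalfont
In every NE of $\Gamma(S)$, every player has $w_n\geq\ve^{k^2}$.
\end{proposition}

\begin{proof}
For $k=1$ we have $w_n=1$. For $k\geq2$, let $P_n$ fire whenever he has an opponent. In each round, with probability at least $\ve^k$, he hits and all other shots miss. After $k-1$ such rounds he is alone. So he can secure the prospect $\ve^{k(k-1)}\gamma_n^{k-2}\geq\ve^{k^2}$.
\end{proof}

Next fix pure actions for all players in $S$, and fix $n\in S$. Let $S'$ be the next state, and let $S''$ be the next state when $P_n$ alone changes his action. We use the same outcomes for the other players' shots in both cases. Whether $P_n$ survives the round does not depend on his own action, so he may compare actions \emph{conditionally on his survival}. We write $\PP^n$ and $\E^n$ for this conditioning. It forces the shots aimed at $P_n$ to miss, and leaves the remaining shots independent with unchanged hit probabilities.

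\begin{proposition}\label{pr:round}\normalfont
We have $|S''|\geq|S'|-1$ and
\begin{equation}
\PP^n(|S'|\leq\ve k/2)\leq e^{-\ve^2k/2};\label{eq:tail}
\end{equation}
the same bound holds for $S''$. Moreover, there is a constant $c_1$ such that, for $k\geq2L/\ve$,
\begin{equation}
\E^nf_n(|S''|)-\E^nf_n(|S'|)\leq c_1f_n(k)/k+e^{-\ve^2k/2}.\label{eq:flow}
\end{equation}
\end{proposition}

\begin{proof}
The first claim holds because $P_n$ has only one shot. The number of survivors is at least the number of players who score no hit. Each player scores no hit with probability at least $\ve$, independently, so Hoeffding's inequality gives (\ref{eq:tail}). For $\ve k/2<j\leq k$, condition (\ref{eq:u}) gives
\[
f_n(j-1)-f_n(j)\leq\frac Ljf_n(j)\leq\frac{2L}{\ve k}\Big(1+\frac{2L}{\ve k}\Big)^kf_n(k).
\]
This proves (\ref{eq:flow}) with $c_1=(2L/\ve)e^{2L/\ve}$.
\end{proof}

\subsection{The Volley}

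Let $D\subset S$ with $1\leq|D|\leq2\sqrt k$. In a \emph{volley at $D$}, all players of $C=S\setminus D$ fire at members of $D$, dividing their shots as evenly as possible. Put
\[
\pi(k)=\exp(-k^{1/3}).
\]
Even if one player of $C$ deviates, every member of $D$ draws at least $\sqrt k/2-3$ shots. Hence, for large $k$ and whatever the members of $D$ do,
\begin{equation}
\PP(\text{some member of $D$ survives})\leq2\sqrt k\,(1-\ve)^{\sqrt k/2-3}\leq\pi(k)/2.\label{eq:volley}
\end{equation}
The same holds under $\PP^n$ for every $n\in C$.

\subsection{The Ring}

We say that $b\geq2$ players \emph{form a ring} if they are ordered cyclically and each fires at the next. Under any $\PP^n$, the number of their hits is at most $b$ and has mean at least $\ve(b-1)\geq\ve b/2$. Therefore, whatever the other players do,
\begin{equation}
\PP^n(\text{at least $\ve b/4$ members of the ring die})\geq\ve/4.\label{eq:ring}
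\end{equation}
For later use we fix $A_0>0$ such that
\begin{equation}
\frac{\ve^4}{4}\Big(1-\frac\ve8\Big)^{-A_0}\geq1.\label{eq:A0}
\end{equation}

In the \emph{ring profile}, all living players form a ring in every round, in the order of their indices, until at most one is left. Its payoffs $v_n(T)$ from the states $T\ni n$ satisfy $v_n(\{n\})=1$ and, for $|T|\geq2$,
\[
v_n(T)=f_n(|T|)+\gamma_n\sum_{T':\,n\in T'\subseteq T}\PP(T'\mid T)\,v_n(T').
\]
Since $\PP(T\mid T)\leq(1-\ve)^2$, induction on $|T|$ shows that these equations define continuous functions of the types on all of $\Theta^T$.

For the rest of this section all players have the same type $\theta=(p,\gamma,u)\in\Theta$. If $\gamma=1$, payoffs are understood through this continuous extension. Let $r(k)$ be a player's payoff under the ring profile with $k$ players, and let $g(k)=r(k)-r(k+1)$.

\begin{proposition}\label{pr:g}\normalfont
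There is a constant $A_1$, depending only on $\ve$, such that $r(k)\geq g(k)\geq(k+1)^{-A_1}$ for all $k\geq1$.
\end{proposition}

\begin{proof}
By continuity we may assume $\gamma<1$. Let $\tau_1,\tau_2,\dots$ be independent geometric variables on $\{1,2,\dots\}$ with parameter $p$. The ring profile is reproduced by letting $P_j$ die in round $\tau_j$, unless he is already the sole survivor. Under this coupling, adding $P_{k+1}$ to the game of $P_1,\dots,P_k$ never raises the stage payoff of $P_1$.

Let $t=\lceil\ve^{-1}\ln(2k)\rceil$. With probability at least $1-ke^{-\ve t}\geq\frac12$ we have $\tau_2,\dots,\tau_k\leq t$. Independently, with probability at least $\ve^{2t+2}$, we have $\tau_1=\tau_{k+1}=t+1$. When both events occur, from time $t+1$ onward $P_1$ is the sole survivor of the smaller game and is dead in the larger one. Thus $g(k)\geq\frac12\ve^{2t+2}\gamma^{t+1}\geq\frac12\ve^{3t+3}$, which proves the claim.
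\end{proof}

Suppose the ring profile will be used from the second round onward. Let $U$ be the set of players who are not hit in the first round by the opponents of $P_n$. By firing at $P_j$ instead of abstaining, $P_n$ raises his prospect by
\begin{equation}
\Delta_n(j)=p\,\E\big[\one\{n,j\in U\}\,g(|U|-1)\big].\label{eq:gain}
\end{equation}

\subsection{Cell Profiles}

Let $k\geq4$. Place the players on a circle in any order, and cut the circle into \emph{cells} of one or two consecutive players, with at most two cells of size one. Assign each player to the cell containing the player two places ahead of him. Then every cell is assigned as many shooters as it has members, and none of them belongs to it.

In the corresponding \emph{cell profile}, each player fires in the first round at a uniformly chosen member of his assigned cell; afterwards the ring profile is used. The first-round outcomes in different cells are independent. A player who is \emph{single} in his cell survives the round with probability $1-p$. A \emph{paired} player survives with the larger probability
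\[
(1-p/2)^2=1-p+p^2/4,
\]
because the two shooters may choose the same target.

Let $\xi$ be the number of survivors of a pair; it takes each of the values $0,1,2$ with positive probability. Let $Y_m$ be the sum of $m$ independent copies of $\xi$. The next proof uses a standard device from ratio limit theorems for random walks.

\begin{proposition}\label{pr:ratio}\normalfont
Let $h$ be either $r$ or $g$. For fixed integers $i\geq1$ and $l$,
\[
\lim_{m\to\infty}\frac{\E h(Y_{m+l}+i)}{\E h(Y_m+1)}=1.
\]
\end{proposition}

\begin{proof}
For $x\in\{0,1\}$, let $\nu_x$ be the number of summands of $Y_m$ which equal $x$. By symmetry of the summands,
\[
\E h(Y_{m-1}+x+i)=\E\Big[h(Y_m+i)\,\frac{\nu_x}{m\,\PP(\xi=x)}\Big].
\]
The fraction is bounded. For each $\delta>0$ it is within $\delta$ of one outside an event of exponentially small probability. On the other hand, $h\leq1$, and $\E h(Y_m+i)$ is at least a negative power of $m$ by Proposition \ref{pr:g}. Hence the ratio of $\E h(Y_{m-1}+x+i)$ to $\E h(Y_m+i)$ tends to one. Taking $x=0$ lets us change $l$ by one, and comparing $x=0$ with $x=1$ lets us change $i$ by one.
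\end{proof}

Put $G_k=\E g(Y_{\lfloor k/2\rfloor}+1)$ and $H_k=\E r(Y_{\lfloor k/2\rfloor}+1)$.

\begin{proposition}\label{pr:cell}\normalfont
Fix $\theta$. The following hold as $k\to\infty$, uniformly over all cell profiles and players.
\begin{enumerate}
\item In a cell profile with $k$ players and $k$ large, firing at a member of the assigned cell is strictly better in the first round than abstaining or firing outside that cell.
\item In a cell profile with $k'\in\{k-5,\dots,k\}$ players, a player who survives the first round with probability $s$ has payoff $f(k)+\gamma(s+o(1))H_k$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (\ref{eq:gain}), condition on the outcomes in the single cells, the cells containing $P_n$ and $P_j$, and the cell to which $P_n$ is assigned. If $n,j\in U$, then $|U|-1$ has the conditional law of $Y_m+i$, where $i\geq1$, and both $i$ and $m-\lfloor k/2\rfloor$ are bounded. By Proposition \ref{pr:ratio},
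\[
\Delta_n(j)=(1+o(1))\,p\,G_k\,\PP(n\in U)\,\PP(j\in U\mid n\in U)>0.
\]
For the last factor there are three possibilities.
\begin{enumerate}
\item[(a)] If $P_j$ is in the assigned cell, it equals $1$ or $1-p/2$.
\item[(b)] If $P_j$ is paired with $P_n$, it equals $(1-p)^2/(1-p/2)^2\leq(1-p/2)^2$.
\item[(c)] Otherwise it equals $1-p$ or $(1-p/2)^2$.
\end{enumerate}
Since $1-p/2>(1-p/2)^2>1-p$, the first claim follows.

In the same way, conditioning on the player's own cell and the single cells shows that his prospect is $(s+o(1))H_k$. Finally, (\ref{eq:u}) gives $f(k')-f(k)=O(f(k)/k)$, and this is $o(H_k)$ because $H_k\geq r(k+1)\geq f(k+1)\geq f(k)/2$ for $k\geq L$.
\end{proof}

\section{Subgame Perfect Equilibria\label{sec4}}

We return to players of different types and introduce the following terms.
\begin{enumerate}
\item A group $S$ is \emph{punishing} if, for every $n\in S$, some SPE of $\Gamma(S)$ has $w_n\leq\pi(k)$.
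\item An SPE of $\Gamma(S)$ is \emph{$A$-fair to $P_n$} if $w_n\geq k^{-A}$ and $P_n$ survives the first round with probability at least $\ve^2$. A group is \emph{$A$-fair} if it has an SPE which is $A$-fair to all its members. These properties persist when $A$ is increased.
\item A set $X\subseteq\Theta$ is \emph{good} if there are $A>0$ and $K$ such that every group of at least $K$ players, all with types in $X$, is punishing and $A$-fair.
\end{enumerate}
Our main task is to prove that $\Theta$ is good.

\subsection{Enforcing One Round}

All our constructions have the same form. We split $S$ into a set $C$ of players who are given pure actions $a_C$, and a possibly empty set $D$ of \emph{free} players. We also choose an SPE $\varphi(T)$ of $\Gamma(T)$ for every $T\subseteq S$; wherever it is not specified, it is arbitrary. We call this prescription \emph{enforceable} if $\Gamma(S)$ has an SPE in which $C$ plays $a_C$ in the first round, the free players use some mixed actions, and play then continues with $\varphi(S')$.

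\begin{proposition}\label{pr:comp}\normalfont
Suppose there are SPE $\psi^n(T)$ of $\Gamma(T)$, for $n\in C\cap T$, such that
\begin{equation}
\E^nv_n(\varphi(S'))\geq\E^nv_n(\psi^n(S''))\label{eq:ic}
\end{equation}
for every $n\in C$, all pure actions of $D$ and every deviation of $P_n$. Then the prescription is enforceable.
\end{proposition}

\begin{proof}
If exactly one member $P_n$ of $C$ deviates in the first round and he survives, continue with $\psi^n$. In all other cases continue with $\varphi$. Given $a_C$ and $\varphi$, the free players face a finite one-shot game; let them play a NE of it. Multiplying (\ref{eq:ic}) by the survival probability of $P_n$ and averaging over the actions of $D$, we see that no member of $C$ gains by deviating. All continuations are SPE.
\end{proof}

The next proposition says that any actions can be enforced when the states they lead to offer punishments and rewards.

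\begin{proposition}\label{pr:enf}\normalfont
For every $A>0$ there is a $K(A)$ with the following property. Let $k\geq K(A)$ and suppose that, for every $n\in C$ and all pure actions of $D$:
\begin{enumerate}
\item[(a)] after any deviation of $P_n$, the group $S''$ is punishing with $\PP^n$-probability at least $1-\pi(k)$;
\item[(b)] $\varphi(S')$ is $A$-fair to $P_n$ with $\PP^n$-probability at least $\ve/4$.
\end{enumerate}
Then the prescription is enforceable.
\end{proposition}

\begin{proof}
Let $\psi^n(T)$ have $w_n\leq\pi(|T|)$ when $T$ is punishing, and be arbitrary otherwise. By (a) and (\ref{eq:tail}),
\[
\E^nw_n(\psi^n(S''))\leq\pi(k)+e^{-\ve^2k/2}+\pi(\ve k/2).
\]
By (b) and (\ref{eq:w}),
\[
\gamma_n\E^nw_n(\varphi(S'))\geq\frac{\ve^2}{4}\max\{\ve^2f_n(k),k^{-A}\}.
\]
In view of (\ref{eq:flow}), inequality (\ref{eq:ic}) therefore follows from
\[
\frac{\ve^4}{8}f_n(k)+\frac{\ve^2}{8}k^{-A}\geq\frac{c_1}{k}f_n(k)+2e^{-\ve^2k/2}+2\pi(\ve k/2),
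\]
which holds for large $k$.
\end{proof}

We always take $K(A)$ so large that (\ref{eq:volley}) holds for $k\geq K(A)$. In a volley at $D$, the members of $D$ will always be the free players. By (\ref{eq:w}) and (\ref{eq:volley}), an enforceable volley gives each of them a prospect of at most $\pi(k)$.

\subsection{Nearly Identical Players}

Proposition \ref{pr:enf} obtains punishments from other punishments. The cell profiles provide the first ones.

\begin{proposition}\label{pr:seed}\normalfont
Every $\theta\in\Theta$ has a good neighborhood.
\end{proposition}

\begin{proof}
Write $\theta=(p,\gamma,u)$. Fix $A\geq A_0$ such that $\ve(k+1)^{-A_1}>k^{-A}$ for all $k\geq2$. In Steps I--III, ``near $\theta$'' refers to a neighborhood which may depend on the size of the group.

\step{Step I:} \emph{For each $k$, the ring profile is an SPE which is $A$-fair to all players when all types are near $\theta$.}

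Suppose first that all types equal $\theta$, and consider any state with at least two players. The prescribed target $P_j$ of $P_n$ draws no other shot, so $j\in U$ surely. For any other opponent $P_l$, the event $\{n\in U,\ l\notin U\}$ has positive probability. By (\ref{eq:gain}), $\Delta_n(j)>0$ and $\Delta_n(j)>\Delta_n(l)$. So the prescribed action is the unique best one. Also, for $k\geq2$, each prospect is at least $\ve r(k)>k^{-A}$. These finitely many strict inequalities persist near $\theta$, and each player survives a round with probability at least $\ve$. The case $k=1$ is trivial.

\step{Step II:} \emph{For each large $k$, every cell profile becomes an SPE for types near $\theta$ after an adjustment of its mixing probabilities. The adjustment tends to zero as the types tend to $\theta$.}

Again start with all types equal to $\theta$. For each pair $\{j,l\}$, with shooters $P_n$ and $P_{n'}$, let $x_n$ and $x_{n'}$ be the probabilities with which they choose $P_j$ rather than $P_l$. Let $F_n(x)=\Delta_n(j)-\Delta_n(l)$. In (\ref{eq:gain}), only the cases in which $P_{n'}$ hits contribute to this difference. Hence, for every vector $x$ of mixing probabilities,
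\[
F_n(x)=p^2(1-2x_{n'})\,\E\big[\one\{n\in U\}\,g(|U\setminus\{j,l\}|)\big].
\]
The expectation is positive. So $F$ vanishes at $x=(\frac12,\dots,\frac12)$, and its Jacobian there has exactly one nonzero entry in each row and each column.

For general types, the corresponding differences of prospects are polynomials in $x$ whose coefficients are continuous in the types. By the implicit function theorem they have a common zero which tends to $(\frac12,\dots,\frac12)$ as the types tend to $\theta$. By the first part of Proposition \ref{pr:cell} and continuity, all unassigned actions remain strictly worse. By Step I the continuation is an SPE. We call the resulting SPE a \emph{cell equilibrium}.

\step{Step III:} \emph{For each large $k$, every group of $k$ players with types near $\theta$ is punishing.}

Choose a set $D$ of one or two players, containing the player to be punished, so that $|C|$ is even. Prescribe a volley at $D$. Even after one deviation, the next state $T$ has at least $k-5$ players. For such $T$, let $\varphi(T)$ be a cell equilibrium with at most one single player, and let $\psi^n(T)$ be a cell equilibrium in which $P_n$ is single.

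We evaluate (\ref{eq:ic}) when all types equal $\theta$. With $\PP^n$-probability at least $\ve^2/2$, the members of $D$ score no hit and all of them die. Then $S'=C$ has even size, and $P_n$ is paired in $\varphi(S')$. In the remaining cases he is at worst single. By the second part of Proposition \ref{pr:cell},
\[
\E^nv_n(\varphi(S'))-\E^nv_n(\psi^n(S''))\geq\gamma H_k\Big(\frac{\ve^2}{2}\cdot\frac{p^2}{4}-o(1)\Big),
\]
which is positive for large $k$. These finitely many strict inequalities persist near $\theta$. By Proposition \ref{pr:comp} the volley is enforceable.

\step{Step IV:} \emph{One neighborhood works for all large sizes.}

Fix a large $k_0\geq K(A)$. By Steps I and III there is a neighborhood $X$ of $\theta$ such that groups with types in $X$ are $A$-fair if $k\leq4k_0$, and punishing if $k_0\leq k\leq k_0+2$. We prove by induction that they have both properties for all $k\geq k_0$.

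Let $k\geq k_0+3$ and prescribe a volley at a single player. If he dies, the next state has between $k-3$ and $k-1$ players, even after one deviation. By induction it is punishing and $A$-fair, and we let $\varphi$ be its fair SPE. By (\ref{eq:volley}) and Proposition \ref{pr:enf} the volley is enforceable. So $S$ is punishing.

Now let $k>4k_0$. Let $\lceil k/2\rceil$ players form a ring and the others abstain, with $D=\emptyset$. Even after one deviation, at least $\lfloor k/2\rfloor-1\geq k_0$ players remain. So the next state is punishing; this includes $S$ itself, as just shown. Let $\varphi(T)$ be $A$-fair to all players whenever $T\neq S$ and $|T|\geq k_0$. By (\ref{eq:ring}), $|S'|\leq(1-\ve/8)k$ with $\PP^n$-probability at least $\ve/4$. Thus Proposition \ref{pr:enf} applies. Each $P_n$ survives with probability at least $\ve^2$, so (\ref{eq:A0}) gives
\begin{equation}
w_n\geq\ve^2\cdot\frac\ve4\cdot\gamma_n\cdot\big((1-\ve/8)k\big)^{-A}\geq k^{-A}.\label{eq:thin}
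\end{equation}
Hence $S$ is $A$-fair.
\end{proof}

\subsection{Arbitrary Players}

In the next two propositions we fix a good set $X$. Players with types in $X$ are called \emph{natives}, and all others \emph{strangers}. We first admit a few strangers.

\begin{proposition}\label{pr:few}\normalfont
Every large group with at most $\sqrt k$ strangers is punishing. There is a $B\geq A_0$ such that every large group with at most one stranger is $B$-fair.
\end{proposition}

\begin{proof}
Let $A\geq A_0$ and $K$ be constants for which $X$ is good. For the first claim, let $D$ consist of all strangers and the player to be punished, and prescribe a volley at $D$. If all of $D$ die then, even after one deviation, the next state consists of at least $k-4\sqrt k-1\geq K$ natives. It is punishing and $A$-fair, so Proposition \ref{pr:enf} applies.

For the second claim, the natives will spare the stranger until few players are left. Put $A'=A+1$. Choose an integer $M\geq\max\{K(A'),K+3,2/\ve^2\}$ such that the first claim holds for $k\geq M$, and put $\eta=\ve^{16M^2}$. We prove by induction on $k\geq M$ that a group with exactly one stranger $P_o$ has an SPE which is $A'$-fair to every native and satisfies $w_o\geq\eta k^{-A'}$.

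\step{Case I: $k\leq4M$.} Prescribe a volley at $P_o$, followed by an $A$-fair SPE of the natives if he dies. At least $k-3\geq K$ natives remain even after one deviation, so this is enforceable by Proposition \ref{pr:enf}. A native survives with probability at least $\ve$ and has $w_n\geq\ve\cdot\frac12\cdot\gamma_nk^{-A}\geq k^{-A'}$. By Proposition \ref{pr:sec}, $w_o\geq\eta$.

\step{Case II: $k>4M$.} Let $P_o$ be free, let $\lceil k/2\rceil$ natives form a ring, and let the other natives abstain. Even after one deviation, at least $\lfloor k/2\rfloor-2\geq M$ players remain, so the next state is punishing by the first claim. For $T\neq S$ with $o\in T$ and $|T|\geq M$, let $\varphi(T)$ be given by the induction hypothesis. By (\ref{eq:ring}) and Proposition \ref{pr:enf} this is enforceable. Each native draws at most two shots and $P_o$ draws none. The calculation (\ref{eq:thin}), with $A'$ in place of $A$, gives $w_n\geq k^{-A'}$ for the natives and $w_o\geq\eta k^{-A'}$.

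\medskip\noindent For $k>\max\{4M,1/\eta\}$, the SPE of Case II is $(A'+1)$-fair to everybody. So $B=A'+1$ works; it also works for groups without strangers.
\end{proof}

Now we admit as many strangers as natives. The key observation is that a volley kills its victims almost surely, whereas their return fire sometimes misses. So the balance can always be shifted toward the natives.

\begin{proposition}\label{pr:maj}\normalfont
With $B$ as above, every large group in which at least half of the players are natives is punishing and $2B$-fair.
\end{proposition}

\begin{proof}
For a group of $k$ players, $b$ of them strangers, define the \emph{margin}
\[
d(S)=(k-b)-(1-\ve/4)\,b.
\]
Fix a large $M\geq K(2B)$ such that Proposition \ref{pr:few} applies for $k\geq M$. Note that $d(S)\geq M$ implies $k\geq M$. We prove the following by induction on $k$, establishing (P) before (F) for each $k$.
\begin{enumerate}
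\item[(P)] If $d(S)\geq M$, then $S$ is punishing.
\item[(F)] If $d(S)\geq M+1$, then $\Gamma(S)$ has an SPE in which every player survives the first round with probability at least $\ve^2$ and has $w_n\geq(k\max\{b,1\})^{-B}$. In particular, $S$ is $2B$-fair.
\end{enumerate}
This suffices, because $b\leq k/2$ implies $d(S)\geq\ve k/8$.

\step{Proof of (P).} By Proposition \ref{pr:few} we may assume $b>\sqrt k$. Let $D$ consist of the player to be punished and $m=\lfloor\sqrt k\rfloor$ strangers other than him. Prescribe a volley at $D$. Fix $n\in C$, any action of $P_n$, and pure actions of $D$.

By Hoeffding's inequality, the $\PP^n$-probability that the $m$ chosen strangers score more than $(1-\ve/2)m$ hits is at most $e^{-\ve^2m/2}\leq\pi(k)/2$. So, by (\ref{eq:volley}), with $\PP^n$-probability at least $1-\pi(k)$ they score no more than this and all of $D$ die. In that event at least $m$ strangers and at most $(1-\ve/2)m+3$ natives die. The three additional natives account for the punished player, his target, and the target of $P_n$. The margin therefore increases by at least
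\[
(1-\ve/4)m-(1-\ve/2)m-3=\ve m/4-3\geq1.
\]
By induction the next state is punishing and $2B$-fair, and we let $\varphi$ be its fair SPE. By Proposition \ref{pr:enf} the volley is enforceable.

\step{Proof of (F).} By Proposition \ref{pr:few} we may assume $b\geq2$. Let the strangers form a ring and the natives abstain, with $D=\emptyset$. A deviation kills at most one native. So the next state has margin at least $M$ and is punishing by (P).

Without a deviation the margin does not decrease. For each resulting $T\neq S$, let $\varphi(T)$ be given by (F). By (\ref{eq:ring}), with $\PP^n$-probability at least $\ve/4$ the number $b'$ of surviving strangers satisfies $\max\{b',1\}\leq(1-\ve/4)b$. Hence Proposition \ref{pr:enf} applies. Every player survives with probability at least $\ve$, and (\ref{eq:A0}) gives
\[
w_n\geq\ve\cdot\frac\ve4\cdot\gamma_n\cdot\big(k(1-\ve/4)b\big)^{-B}\geq(kb)^{-B}.
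\]
This completes the induction.
\end{proof}

We can now drop all assumptions of similarity between the players.

\begin{theorem}\label{thm:main}\normalfont
There are $A$ and $K$, depending only on $\ve$ and $L$, such that the following hold.
\begin{enumerate}
\item Every nonempty group $S$ has an SPE $\varphi^*(S)$ with $w_n\geq k^{-A}$ for all $n\in S$. If $k\geq K$, it is $A$-fair to all players.
\item If $k\geq K$ and $n\in S$, then $\Gamma(S)$ has an SPE in whose first round all opponents of $P_n$ fire at him, so that $w_n\leq(1-\ve)^{k-1}$. The SPE to be played from each next state in which $P_n$ is alive may be chosen arbitrarily.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X$ and $X'$ be good. In a group with types in $X\cup X'$, at least half of the players have types in $X$, or at least half have types in $X'$. By Proposition \ref{pr:maj}, $X\cup X'$ is good. By Proposition \ref{pr:seed} and compactness, $\Theta$ is a finite union of good sets. Hence $\Theta$ is good, say with constants $A'$ and $K'$.

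Let $K=\max\{K'+3,K(A')\}$. Prescribe a volley at $P_n$, followed by an $A'$-fair SPE if he dies. This is enforceable by Proposition \ref{pr:enf}, whichever SPE are used if he survives. That proves the second claim. For the first, choose $A\geq A'$ with $2^{-A}\leq\ve^{K^2}$. Then for $k<K$ any SPE will do, by Proposition \ref{pr:sec} (and because $w_n=1$ when $k=1$).
\end{proof}

\subsection{The Folk Theorem and Its Consequences}

Fix the equilibria $\varphi^*(T)$ of Theorem \ref{thm:main}. In the remaining three theorems, $N_0$ is a sufficiently large constant and $c>0$ is a constant; \emph{both depend only on $\ve$ and $L$}.

A \emph{plan} is a rule which, after each finite sequence of states, either prescribes a pure action to every living player or \emph{stops}. It must stop when fewer than $N_0$ players are alive; otherwise it may run forever. When it stops in state $T$, the players continue with $\varphi^*(T)$. A plan is \emph{acceptable} if, after every sequence of states which it reaches with positive probability without stopping, each living $P_n$ has a prospect of at least
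\[
\beta_n(k)=\frac{f_n(k-1)-f_n(k)}{\gamma_n}+e^{-\ve^2k/4},
\]
where $k$ is the current number of players.

This is our individual rationality condition. The first term is the one-round gain from one more death. It vanishes for the survival, bonus and winner-take-all payoffs. In general, for $k>L$,
\begin{equation}
\beta_n(k)\leq\frac{L}{\ve k}f_n(k)+e^{-\ve^2k/4}.\label{eq:beta}
\end{equation}

\begin{theorem}[Folk Theorem]\label{thm:folk}\normalfont
For every $N\geq N_0$ and all types of the players, every acceptable plan is the outcome of an SPE.
\end{theorem}

\begin{proof}
If $j=|T|$ is large, then $\varphi^*(T)$ gives $w_n\geq\max\{\ve^2f_n(j),j^{-A}\}\geq\beta_n(j)$, by (\ref{eq:w}) and (\ref{eq:beta}). Take $N_0$ so large that this holds for $j\geq\ve N_0/2$, and that $\ve N_0/2\geq K+1$.

The players follow the plan until somebody deviates from it. If $P_n$ alone deviates, and he survives in a state $T$ with $|T|\geq K$, they switch to an SPE with $w_n\leq(1-\ve)^{|T|-1}$. After any other deviation from the plan they switch to an arbitrary SPE. It remains to check the histories at which the plan is still running. There $k\geq N_0$.

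Couple $S'$ and $S''$ as in Proposition \ref{pr:round}, and condition on the survival of $P_n$. Suppose $j=|S'|>\ve k/2$. Whether or not the plan stops at $S'$, compliance gives a continuation payoff of at least
\[
f_n(j)+\gamma_n\beta_n(j)\geq f_n(j-1)+\ve e^{-\ve^2k/4}.
\]
Since $|S''|\geq j-1\geq K$, deviation gives at most
\[
f_n(j-1)+(1-\ve)^{j-2}\leq f_n(j-1)+4e^{-\ve^2k/2}.
\]
If $j\leq\ve k/2$, deviation gains at most one. By (\ref{eq:tail}), the expected advantage of compliance is at least
\[
\big(1-e^{-\ve^2k/2}\big)\,\ve e^{-\ve^2k/4}-5e^{-\ve^2k/2},
\]
which is positive for large $k$.
\end{proof}

Our first application concerns the question of who survives.

\begin{theorem}\label{thm:order}\normalfont
Let $N\geq k\geq N_0$ and number the players in any way. There is an SPE in which, with probability at least $1-e^{-ck}$, the players $P_N,P_{N-1},\dots,P_{k+1}$ die one at a time, in this order, before any of $P_1,\dots,P_k$.

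In particular, in the winner-take-all game with $N\geq N_0$, each player wins with probability at least $\frac12N_0^{-A}$ in some SPE, and with probability at most $(1-\ve)^{N-1}$ in another.
\end{theorem}

\begin{proof}
Let $\lambda=\ve^2/(16\ln(1/\ve))$ and $m_j=\lceil\lambda j\rceil$. Consider the following plan. In state $\{1,\dots,j\}$ with $j>k$, $P_1$ fires at $P_j$ and everybody else abstains. The plan stops if $P_j$ survives $m_j$ shots, or when $k$ players remain.

Consider a history with $j$ living players at which the plan is running. Everybody survives the next round with probability at least $\ve$, so $w_n\geq\ve f_n(j)$. With probability at least $\ve^{m_j}$, the plan stops in the present state within $m_j$ rounds. Therefore also
\[
w_n\geq\ve^{m_j}\gamma_n^{m_j}j^{-A}\geq\ve^2e^{-\ve^2j/8}j^{-A}.
\]
Averaging these two bounds and using (\ref{eq:beta}), we get $w_n\geq\beta_n(j)$ for large $j$. So the plan is acceptable and Theorem \ref{thm:folk} applies. The probability that it stops with more than $k$ survivors is at most $\sum_{j>k}e^{-\ve\lambda j}\leq e^{-ck}$, where $c=\ve\lambda/2$ and $N_0$ is large.

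For the last statement, call the given player $P_1$ and take $k=N_0$. In the winner-take-all game a player's winning probability is at least his prospect. So $P_1$ wins with probability at least $(1-e^{-cN_0})N_0^{-A}\geq\frac12N_0^{-A}$. The other SPE is given by Theorem \ref{thm:main}.
\end{proof}

Finally we turn to \emph{peace}, the outcome in which nobody ever shoots. By repeating the volley we obtain a better bound than Theorem \ref{thm:folk} would give, and its exponent has the right order.

\begin{theorem}\label{thm:peace}\normalfont
Let $N\geq N_0$. If $u_n(N)\geq e^{-\ve N^2/5}$ for all $n$, then peace is the outcome of an SPE. If $u_n(N)<\ve^{N^2}$ for some $n$, then peace is not the outcome of any NE.
\end{theorem}

\begin{proof}
Under peace the prospect of $P_n$ is $u_n(N)$, so the second claim follows from Proposition \ref{pr:sec}.

For the first, fix $n$. For each state containing $n$, take the infimum of $w_n$ over its SPE. Let $\mu(k)$ be the largest of these infima over the states of size $k$. If $P_n$ survives a volley, then $k$ or $k-1$ players remain. By the second part of Theorem \ref{thm:main}, for $K\leq k\leq N$,
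\[
\mu(k)\leq(1-\ve)^{k-1}\big(f_n(k-1)+\mu(k)+\mu(k-1)\big).
\]
Hence there is a constant $K_1\geq K$ such that, for $k>K_1$,
\[
\mu(k)\leq e^{-\ve k/2}\big(f_n(k-1)+\mu(k-1)\big),\qquad e^{-\ve k/2}\leq\tfrac1{10},\qquad f_n(k-1)\leq2f_n(k).
\]
Starting from $\mu(K_1)\leq1$, induction gives
\[
\mu(k)\leq\tfrac14f_n(k)+e^{-\ve(k^2-K_1^2)/4}\qquad(K_1\leq k\leq N).
\]
For large $N$, the hypothesis on $u_n(N)$ now shows that $\mu(N)$ and $\mu(N-1)$ are both less than $\frac34u_n(N)$. So every state which can follow a lone shot by $P_n$ has an SPE with $w_n\leq\frac34u_n(N)$.

Let the players abstain until somebody shoots. After a lone shot they switch to this SPE, and after several simultaneous shots to any SPE. If $P_n$ shoots, his prospect is at most
\[
f_n(N-1)+\tfrac34\gamma_nu_n(N)\leq f_n(N)+\Big(\frac LN+\frac34\gamma_n\Big)u_n(N).
\]
For $N\geq4L/\ve$ this is at most $f_n(N)+\gamma_nu_n(N)=u_n(N)$. Thus shooting is not profitable.
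\end{proof}

\section{Some Additional Remarks\label{sec5}}

With survival payoffs, peace is the best outcome for everybody. With a shared prize it is far from that: each player receives $1/N$, and every other player's death raises his share. Theorem \ref{thm:peace} shows that peace is nevertheless an equilibrium outcome for all large $N$, however unequal the players are within our bounds.

The number of players needed for this must grow as $\ve\to0$. Take the shared prize, $p_1=\gamma_1=1-\ve$, and $p_n=\ve$ for $n\geq2$. The argument of Proposition \ref{pr:sec} shows that $P_1$ can secure a prospect of $(1-\ve)^{N^2}\geq1-\ve N^2$. For $3\leq N\leq(2\ve)^{-1/2}$ this exceeds $1/N$, so peace is not a NE outcome.

Some exception for the end of the game is also necessary. By Proposition \ref{pr:sec}, in every SPE of the winner-take-all game, once two players remain each of them wins with probability at least $\ve^4$. So the order of elimination cannot be dictated, with probability arbitrarily close to one, down to a single survivor. This is why Theorem \ref{thm:folk} is stated in terms of plans. It does not characterize the set of equilibrium payoff vectors, which depends on the endgame.

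Finally, suppose a public random signal is drawn at the start of each round, and plans may depend on it. The proof of Theorem \ref{thm:folk} is unchanged if prospects are evaluated before the signal is drawn. Take \emph{any} plan and let it stop in each round with probability
\[
\frac{L}{\ve^3k}+k^Ae^{-\ve^2k/4}=O(1/k).
\]
Stopping yields a prospect of at least $\max\{\ve^2f_n(k),k^{-A}\}$, so by (\ref{eq:beta}) the modified plan is acceptable. In this sense equilibrium places almost no restriction on what a large group does in a given round.

\section{Conclusion\label{sec6}}

Under the bounds of Section \ref{sec2}, collective punishment is credible in every sufficiently large simultaneous Nuel. This yields a Folk Theorem which needs neither patient nor similar players. Survival of the weakest and survival of the fittest both occur in equilibria of the same large game, and so does peace, unless some player values it at almost nothing.

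Several questions remain. First, our $N_0$ comes from a compactness argument, and we do not know how it grows as $\ve\to0$. Second, the cell profiles rely on simultaneous fire, so the sequential Nuel of \cite{MK} and the random-order Nuel of \cite{AT} will require another source of multiple equilibria. Third, our constants are uniform as the discount factors approach one, but the undiscounted game is not covered, since we use the existence of an SPE in every subgame.

\end{document}
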